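\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\arcosh}{arcosh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\title{The Optimal Minimum Degree and Error Rate of\\
Locally Differentially Private Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study spectral clustering of general graphs under edge local differential
privacy. Suppakitpaisarn and Mukherjee showed that a private power iteration
correctly labels any given node with a non-negligible entry in the second
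eigenvector, with probability $0.95-o(1)$. They assume a constant spectral gap,
a spread-out eigenvector, and minimum degree $d\ge2\sqrt n\log^4n$. We label all
such nodes simultaneously, with probability $1-1/n$, at minimum degree
$\tilde O(n^{1/3})$ and without the assumption on the eigenvector. When that
assumption is kept, we determine the optimal guarantee up to logarithmic
factors. The second and third eigenvalues define an explicit exponent $p>2$. On
nearly regular graphs with privacy budget $\epsilon$, our algorithm labels all
these nodes correctly above degree $\tilde\Theta((n/\epsilon^p)^{1/(p+1)})$.
Below that degree, it errs on a fraction $\tilde O((\epsilon d)^{1-p})$. We prove
matching lower bounds for the threshold and for the rate, which hold even with a
trusted curator.
\end{abstract}

\section{Introduction}

Data about people's relationships are useful to analyze and dangerous to expose.
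Differential privacy \cite{DMNS} limits what an analysis reveals about one
record, through a parameter $\epsilon$ called the privacy budget. In local
differential privacy (LDP) \cite{KLNRS}, nobody is trusted with the raw data, and
users randomize every message they send. We work with edge LDP \cite{Qin}, where
the users are the $n$ nodes of a graph and each bit of an adjacency list is
protected.

The simplest way to cluster a graph under edge LDP is to flip its adjacency bits
at random and run spectral clustering on the result. With a constant budget, this
is consistent for block models whose degrees grow faster than $\sqrt n$
\cite{HSN}, but it can be unstable on general graphs \cite{MS}. Suppakitpaisarn
and Mukherjee \cite{SM} replaced it by an interactive power iteration. Their main
theorem \cite[Theorem F.7]{SM} concerns the Euclidean unit second eigenvector
$\nu$ of the random walk matrix. Suppose that the spectral gap is constant, that
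most nodes have $|\nu_i|\ge\gamma/\sqrt n$, and that the minimum degree is at
least $2\sqrt n\log^4n$. The theorem states that each node with
$|\nu_i|\ge\gamma/\sqrt n$ then receives its non-private label with probability
$0.95-o(1)$. We know of no published node-by-node guarantee for general graphs
under edge LDP at a smaller degree.

More is known with a trusted curator. Private power iteration goes back to
\cite{HR,HP}, where the error depends on the coherence of all eigenvectors. It
has been applied to block models \cite{KSG} and combined with adaptive filtering
under row privacy \cite{NEN}. D'Orsi and Novikov \cite{DN} need only the leading
eigenvectors to be incoherent. Well-clustered graphs are treated in \cite{HFP},
and Fan et al.\ \cite{Fan} release Laplacians with a degree-dependent error in
operator norm. For general inputs, these works bound aggregate errors under
approximate differential privacy. They do not determine the degree at which every
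label can be recovered.

\subsection{Our contributions}

Let $d$ be the minimum degree. We give a pure $\epsilon$-edge LDP algorithm with
$O(\log n)$ rounds, and we prove three results.

First, for a constant gap and budget, $d\ge Cn^{1/3}\log^{4/3}n$ suffices to
label \emph{all} nodes with $|\nu_i|\ge\gamma/\sqrt n$ correctly with probability
$1-1/n$ (Theorem~\ref{thm:max}). This needs no regularity and no assumption on
$\nu$.

Second, the gap itself limits how concentrated a spread-out eigenvector can be.
Suppose that the second eigenvalue is at least $\lambda$ and the third is at most
$\mu$, where $0<\mu<\lambda<1$. Define $p=p(\lambda,\mu)\in(2,\infty)$ by
\begin{equation}\label{eq:p}
\frac2p=1-\frac{\arcosh(\lambda/\mu)}{\arcosh(1/\mu)}.
\end{equation}
At every degree, the mislabeled nodes with non-negligible entries then form a
fraction $\tilde O((\epsilon d)^{1-p})$ of the volume. On nearly regular graphs
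there are none once $d$ exceeds $\tilde O((n/\epsilon^p)^{1/(p+1)})$
(Theorem~\ref{thm:vol}). For example, $\lambda=0.9$ and $\mu=0.5$ give
$p\approx21.2$, so that $\sqrt n$ is replaced by about $n^{0.045}$.

Third, this rate and this threshold are optimal up to logarithmic factors for
every pair $(\lambda,\mu)$, even with a trusted curator
(Theorem~\ref{thm:lower}). In particular, the node-by-node guarantee of \cite{SM}
requires a degree polynomial in $n$, and $1/3$ is the smallest exponent that
works for every constant gap.

For comparison, on a regular graph the Euclidean error bound of \cite{DN} is
nontrivial only if $\sqrt n\|\nu\|_\infty$ is below about $\epsilon d$. Up to
logarithmic factors, this is the range in which our local algorithm mislabels no
node with a non-negligible entry.

\section{Preliminaries}

\subsection{Notation}

The graph $G$ is simple, with nodes $1,\dots,n$, where $n\ge3$. It has adjacency
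matrix $A=(a_{ij})$, degrees $d_i$, and minimum degree $d\ge1$. We call it
\emph{nearly regular} if its maximum degree is $O(d)$. Put $\Vol=\sum_id_i$,
$\pi_i=d_i/\Vol$, and $\pi_*=d/\Vol\ge n^{-2}$. We use
\[
\langle x,y\rangle=\sum_i\pi_ix_iy_i,\qquad\|x\|=\langle x,x\rangle^{1/2},
\]
and we write $|x|_2$ for the Euclidean norm. The vector $x_{>R}$ keeps the
entries of $x$ with $|x_i|>R$ and is zero elsewhere. Logarithms are natural
unless a base is shown. The notation $\tilde O,\tilde\Theta$ hides powers of
$\log n$. We assume $\epsilon\le1$, since a larger budget can be replaced by $1$.

\subsection{Edge local differential privacy}

\begin{definition}[\cite{Qin}]
A randomized query $\mathcal R$ is $\epsilon$-edge LDP if
$\Pr[\mathcal R(a)\in O]\le e^\epsilon\Pr[\mathcal R(a')\in O]$ for every event
$O$ and all adjacency lists $a,a'$ that differ in one bit. An algorithm is
$\epsilon$-edge LDP if it sees the graph only through such queries, chosen
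adaptively, and the budgets of the queries to each user sum to at most
$\epsilon$.
\end{definition}

Suppose that one bit changes a vector-valued function by at most $s$ in $\ell_1$
norm. Adding independent Laplace noise $\Lap(s/\epsilon)$ to its coordinates
gives an $\epsilon$-edge LDP query \cite{DMNS}.

An algorithm with access to the whole graph is \emph{$\epsilon$-edge DP} if
changing one edge changes the probability of each event by a factor of at most
$e^\epsilon$. An edge appears in two lists, so $\epsilon$-edge LDP implies
$2\epsilon$-edge DP.

\subsection{Spectral clustering}

The random walk matrix $B=(a_{ij}/d_i)$ is self-adjoint for
$\langle\cdot,\cdot\rangle$, with eigenvalues
$1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_n\ge-1$. Let $v$ satisfy
$Bv=\lambda_2v$, $\langle v,\one\rangle=0$ and $\|v\|=1$, and let $\nu=v/|v|_2$.
Spectral clustering splits the nodes by the sign of $v$.

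Given a set $S$ and an \emph{orientation} $o\in\{\pm1\}$, node $i$ is
\emph{correct} if $i\in S\Leftrightarrow ov_i>0$. For a margin $\gamma\in(0,1]$,
define
\[
\err_\gamma(S)=\min_{o}\ \pi\{i:|v_i|\ge\gamma\text{ and $i$ is not correct}\}.
\]

\subsection{Power iteration clustering}

The lazy walk $W=(I+B)/2$ has eigenvalues $w_k=(1+\lambda_k)/2\in[0,1]$. Let $P$
be the orthogonal projection, for $\langle\cdot,\cdot\rangle$, onto the
complement of $\one$ and $v$. Then
\begin{equation}\label{eq:power}
W^tx=\langle x,\one\rangle\one+w_2^t\langle x,v\rangle v+W^tPx,
\qquad\|W^tPx\|\le w_3^t\|x\|.
\end{equation}
Once the constant term is removed, the iterates align with $v$ if $w_2>w_3$.

\subsection{Assumptions}

Each result states which of the following it uses.

\begin{itemize}
\item[(1)] \emph{Degree.} The quantity $\Gamma:=\epsilon d/\log^2n$ is at least
$C_g/\gamma$, where $C_g$ is a sufficiently large constant depending only on $g$
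below. This forces $n$ to be large.
\item[(2)] \emph{Gap.} We have $w_2\ge gw_3$ for a known constant $g\in(1,2]$.
\item[(2$'$)] \emph{Position of the gap.} We have $\lambda_2\ge\lambda$ and
$\lambda_3\le\mu$ for constants $0<\mu<\lambda<1$. This gives (2) with
$g=(1+\lambda)/(1+\mu)$.
\item[(3)] \emph{Spread.} We have $\sum_i\pi_i|v_i|\ge\kappa$ for a constant
$\kappa\in(0,1)$.
\end{itemize}

Appendix~\ref{app:compare} relates these to the assumptions of \cite{SM}.

\section{Our algorithm}

Algorithm 1 has two stopping rules, \textsc{Max} and \textsc{Vol}. Its parameters
are
\[
h=g^{1/3},\quad\Delta=1-1/h,\quad T_1=\lceil6\Delta^{-1}\log n\rceil,\quad
H=\lceil\log_h2\rceil+1,\quad T=2T_1H.
\]
Under \textsc{Max} we set $\gamma=1$ and $K=0$. Under \textsc{Vol} we set
$K=\lceil\log_2n\rceil$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} Layered private power iteration
\smallskip\hrule\smallskip
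\noindent\textbf{Input:} budget $\epsilon$, gap $g$, margin $\gamma$, and a
stopping rule.\quad\textbf{Output:} a set $S$ of nodes.
\begin{enumerate}
\item \textbf{[User $i$]} Send $b_i$, the value
$d_i+\Lap(2/\epsilon)-\frac6\epsilon\log n$ truncated to $[1,n]$.
\item \textbf{[Server]} Compute and broadcast
\[
b=\min_ib_i,\quad\tilde\pi_i=\frac{b_i}{\sum_jb_j},\quad
\sigma_i=\frac{4T}{\epsilon\sqrt{bb_i}},\quad
\eta=\frac{32T\log n}{\epsilon b},\quad L=\frac{\gamma\Delta}{32\eta}.
\]
\item For each phase $m=1,\dots,H$, set $\beta=h^m$ and $x^{(0)}=0$, and run the
following for $t=1,\dots,2T_1$.
\begin{enumerate}
\item \textbf{[Server]} Broadcast $x=x^{(t-1)}$. Its layers are
$I_0=\{j:|x_j|\le L\}$ and $I_k=\{j:2^{k-1}L<|x_j|\le2^kL\}$ for $1\le k\le K$.
\item \textbf{[User $i$]} For $0\le k\le K$, send
$\tilde s_{ik}=s_{ik}+\Lap(\sigma_i)$, where
\[
s_{ik}=\frac1{\max(d_i,b_i)}\sum_{j\in I_k}a_{ij}\frac{x_j}{2^kL}.
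\]
\item \textbf{[Server]} Compute
\[
y_i=L\tilde s_{i0}+\sum_{k\ge1:\ |\tilde s_{ik}|>2\eta}2^kL\tilde s_{ik},\qquad
u=\frac\beta2(x+y),\qquad x^{(t)}=u-\Big(\sum_i\tilde\pi_iu_i\Big)\one.
\]
\item \textbf{[Server]} Return $S=\{i:x^{(t)}_i>0\}$ if $\|x^{(t)}\|_\infty>L$
(rule \textsc{Max}), or if $\sum_i\tilde\pi_i(x^{(t)}_i)^2\ge1$ (rule
\textsc{Vol}).
\end{enumerate}
\item \textbf{[Server]} If no round has returned, return $S=\varnothing$.
\end{enumerate}
\hrule\medskip

The interactive iteration, the lazy walk, the private lower bound on the degrees,
and the removal of the constant eigenvector come from \cite{SM}. Three further
ideas give the improvement.

\paragraph{Key contribution 1: A fixed noise level}
We do not rescale the noise by the largest entry of the iterate. We fix the noise
and search for a gain $\beta$ with $\beta w_3<1<\beta w_2$. The iteration starts
from zero, and the privacy noise seeds the component along $v$. That component
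grows, while the rest of the noise stays bounded in every coordinate. The choice
$\sigma_i\propto b_i^{-1/2}$ makes this true on irregular graphs as well.

\paragraph{Key contribution 2: Treating large entries in layers}
The bottom layer is reported without bias, which lets a tiny initial signal
survive. Reports on the higher layers are discarded when they are comparable to
their noise, as in private histograms \cite{KKMN}. A large entry therefore causes
an immediate error only at its neighbors. The squared norm of this error is
$O(\eta)\|x_{>L}\|^2$, whereas the corresponding bound for clipping has no factor
$\eta$. This factor is needed to reach the optimal rate.

\paragraph{Key contribution 3: Delocalization from the gap}
Proposition~\ref{prop:moment} shows that Assumptions (2$'$) and (3) imply
$\sum_i\pi_i|v_i|^p=O(\log n)$, with $p$ as in \eqref{eq:p}. In \cite{SM},
delocalization is proposed as an extra hypothesis for sparse graphs. The amount
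that we need follows from assumptions of the kind already made there.

\subsection{Properties of our algorithm}

\paragraph{Privacy}
Algorithm 1 is $\epsilon$-edge LDP on every input, whether or not the assumptions
hold (Appendix~\ref{app:privacy}).

\paragraph{Computation time}
There are $O(\log n)$ rounds. In one round, a user spends $O(n)$ time and the
server spends $O(n(K+1))$ time.

\paragraph{Communication cost}
In one round, a user downloads $O(n)$ numbers. The upload is one number under
\textsc{Max} and $O(\log n)$ numbers under \textsc{Vol}.

\paragraph{Memory consumption}
Every party stores $O(n)$ numbers, as the server can process reports on arrival.

\paragraph{Precision}
The next two theorems are proved in Appendix~\ref{app:noise}.

\begin{theorem}\label{thm:max}
There is a constant $C$, depending only on $g$, with the following property.
Under Assumptions (1) and (2), with probability at least $1-1/n$, the output of
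rule \textsc{Max} has an orientation in which every node with
$|v_i|\ge C\|v\|_\infty/\Gamma$ is correct. In particular, let
$\gamma_0\in(0,1]$, and suppose that Assumption (2) holds and
\[
d\ge C\Big(\frac{n\log^4n}{\gamma_0^2\epsilon^2}\Big)^{1/3}.
\]
Then, with probability at least $1-1/n$, all nodes with
$|\nu_i|\ge\gamma_0/\sqrt n$ are correct in one orientation.
\end{theorem}

\begin{theorem}\label{thm:vol}
Under Assumptions (1) and (2), the output $S$ of rule \textsc{Vol} satisfies the
following with probability at least $1-1/n$.
\begin{itemize}
\item[(a)] For constants $c,C>0$ depending only on $g$,
\[
\err_\gamma(S)\le\frac{C}{\gamma^2\Gamma}\,\|v_{>c\gamma\Gamma}\|^2.
\]
\item[(b)] Suppose that Assumptions (2$'$) and (3) also hold. For a constant $C'$
depending only on $g,\lambda,\mu,\kappa,\gamma$,
\[
\err_\gamma(S)\le C'\,\frac{\log^{2p-1}n}{(\epsilon d)^{p-1}},
\]
and $\err_\gamma(S)=0$ if $d^2(\epsilon d)^p\ge C'\,\Vol\cdot\log^{2p+1}n$.
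\end{itemize}
\end{theorem}

On a nearly regular graph $\Vol=O(nd)$, so the last condition holds once
$d(\epsilon d)^p$ exceeds a constant multiple of $n\log^{2p+1}n$.

\section{Optimality of our algorithm}

The next theorem matches both statements of Theorem~\ref{thm:vol}(b) up to
logarithmic factors. It covers every $\epsilon$-edge LDP algorithm, with any
number of rounds.

\begin{theorem}\label{thm:lower}
Fix $0<\mu<\lambda<1$ and $\gamma,\kappa,\delta\in(0,1)$. There are constants
$c,C>0$ with the following property. Let $\epsilon\le1$, and let $d,N$ be
integers with
\[
\epsilon d\ge C\qquad\text{and}\qquad N\ge Cd(\epsilon d)^p\log^2(\epsilon d).
\]
For every $2\epsilon$-edge DP algorithm, there is a graph on $n\in[N,2N]$ nodes
such that:
\begin{itemize}
\item[(i)] all degrees lie in $[d,2d]$, Assumptions (2$'$) and (3) hold, and at
least $\delta n$ nodes have $|\nu_i|\ge\gamma/\sqrt n$;
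\item[(ii)] with probability at least $0.99$, the output satisfies
$\err_\gamma(S)\ge c\,(\epsilon d)^{1-p}/\log^2(\epsilon d)$;
\item[(iii)] if $\epsilon\le1/8$ then, however the output is oriented, some fixed
node with $|\nu_i|\ge\gamma/\sqrt n$ is correct with probability less than
$0.87$.
\end{itemize}
\end{theorem}

By (iii), at a constant budget $\epsilon\le1/8$, no algorithm achieves the
guarantee of \cite{SM} at degree $n^a$ with $0<a<1/(p+1)$. Since $p\to2$ as
$\lambda\downarrow\mu$, the exponent $1/3$ in Theorem~\ref{thm:max} cannot be
replaced by a smaller one that is independent of $g$.

The proof is in Appendix~\ref{app:lower}. We attach to each cluster a sequence of
shrinking levels along which $|v|$ grows geometrically. It reaches about
$\epsilon d$ on a fraction about $(\epsilon d)^{-p}$ of the nodes. Some
$1/\epsilon$ edges to that last level then decide the sign of an otherwise
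neutral node, and privacy hides those edges. The last level has enough edges to
serve about $\epsilon d$ times its own number of nodes.

\section{Conclusion and future work}

For graphs with a constant gap and a spread-out second eigenvector, one exponent
$p(\lambda,\mu)$ governs both the worst-case error of private spectral clustering
and the degree at which that error vanishes. Up to logarithmic factors, a trusted
curator improves neither.

We have not optimized the constants or the logarithms, and we have not evaluated
the algorithm experimentally. It remains open to find the right logarithmic
factors, and to treat vanishing gaps and more than two clusters.

\appendix

\section{Comparison with the assumptions in \cite{SM}}\label{app:compare}

Assumption (2) is the gap assumption of \cite{SM}, since a larger $g$ can be
lowered to $2$. For constant $\epsilon,\gamma_0$ and large $n$, their degree
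assumption implies that of Theorem~\ref{thm:max}. That theorem therefore covers
every graph that their theorem covers, with the same normalization of the
eigenvector. The analysis in \cite{SM} treats the eigenvectors of $B$ as
orthogonal in the Euclidean sense, which is justified for regular graphs. We use
the degree-weighted inner product so that irregular graphs are covered too.

Theorem~\ref{thm:vol} measures margins and errors by volume. If the maximum
degree is at most $Rd$, then $1/(Rn)\le\pi_i\le R/n$, so $v$ and $\sqrt n\,\nu$
agree within a factor $\sqrt R$. The third assumption of \cite{SM} says that
$\delta n$ nodes have $|\nu_i|\ge\gamma/\sqrt n$. On such graphs it implies our
Assumption (3) with $\kappa=\delta\gamma R^{-3/2}$.

\section{Eigenvector components}

We begin with bounds that need only the gap.

\begin{lemma}\label{lem:crude}
Always $\|v\|_\infty\le\pi_*^{-1/2}\le n$. Under Assumption (2), for large $n$,
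we have $\lambda_2\ge(g-1)/2$ and $\|\nu\|_\infty\le1/(\lambda_2\sqrt d)$.
\end{lemma}

\begin{proof}
The first bound follows from $\pi_iv_i^2\le1$. Since $B$ has trace zero,
$\lambda_3\ge-2/(n-2)$. Hence $\lambda_2\ge g(1+\lambda_3)-1\ge(g-1)/2$ for large
$n$. By Cauchy--Schwarz, $\lambda_2|\nu_i|=|(B\nu)_i|\le d_i^{-1/2}$.
\end{proof}

For $r\ge2$ define
\begin{equation}\label{eq:psi}
\psi(r)=\mu\cosh\Big(\big(1-\tfrac2r\big)\arcosh\tfrac1\mu\Big)
=\frac{q^{1/r}+q^{1-1/r}}{1+q},
\end{equation}
where $q>1$ solves $\mu=2\sqrt q/(1+q)$. Then $\psi(2)=\mu$, $\psi(p)=\lambda$,
and $\psi'>0$ on $(2,\infty)$. For integer $q$, the number $\psi(r)$ is the
classical $\ell^r$ norm of the random walk on the $(q+1)$-regular tree; see
\cite{FN}. That fact motivates both the next proposition and our lower bound, but
neither proof uses it.

\begin{proposition}\label{prop:moment}
Under Assumptions (2$'$) and (3), there is $C=C(\lambda,\mu,\kappa)$ such that
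\[
\sum_i\pi_i|v_i|^p\le C\log n\qquad\text{and}\qquad
\|v\|_\infty^p\le C\,\frac{\Vol}{d^2}\log n.
\]
\end{proposition}

\begin{proof}
Write $M_r=\sum_i\pi_i|v_i|^r$. Since $M_2=1$ and $M_r^{1/r}$ is nondecreasing,
we have $M_s\le M_r$ whenever $0<s\le r$ and $r\ge2$. The first claim rests on a
discrete-time variant of the Stroock--Varopoulos inequality \cite{Str,Var}.

\begin{claim}\label{clm:sv}
For $2<r<p$ we have $(\lambda-\psi(r))M_r\le\frac2\mu M_{r/2+1}^2$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{clm:sv}.}
Put $\alpha=1-2/r$, $u_0=\arcosh(1/\mu)$, and
\[
A_1=\frac{\alpha\sinh(\alpha u_0)}{\sinh u_0}\in(0,1),\qquad
A_2=\cosh(\alpha u_0)-A_1\cosh u_0.
\]
The ratio $\sinh(\alpha u)/\sinh u$ decreases for $u>0$, because $u\coth u$
increases. So the even function $\cosh(\alpha u)-A_1\cosh u$ increases on
$[0,u_0]$ and decreases afterwards. Thus
\[
\cosh(\alpha u)\le A_1\cosh u+A_2\qquad\text{for all real }u.
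\]
Taking $u=0$ shows that $A_2>0$. Also $A_2\le1/\mu$ and $A_1+\mu A_2=\psi(r)$.
Substitute $u=\frac r2\log(x/y)$ and multiply by $(xy)^{r/2}$ to obtain
\[
\frac{x^{r-1}y+xy^{r-1}}2\le A_1\frac{x^r+y^r}2+A_2(xy)^{r/2}.
\]
By continuity this holds for all $x,y\ge0$. Let $f=|v|$ and $F=f^{r/2}$,
entrywise. Apply the inequality to $(f_i,f_j)$ and sum with weights
$a_{ij}/\Vol$. Since $Bf\ge|Bv|\ge\lambda f$, we get
\[
\lambda M_r\le\langle f^{r-1},Bf\rangle\le A_1M_r+A_2\langle F,BF\rangle.
\]
The spectral decomposition of $B$ gives
\[
\langle F,BF\rangle\le\mu\|F\|^2+\langle F,\one\rangle^2+\langle F,v\rangle^2
\le\mu M_r+2M_{r/2+1}^2.
\]
The last two displays prove the claim.\hfill$\blacksquare$

\begin{claim}\label{clm:ui}
Let $g=(1+\lambda)/(1+\mu)$. For every integer $t\ge0$ and $R=2^{t+2}/\kappa$, we
have $\|v_{>R}\|\le2g^{-t}/\kappa$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{clm:ui}.}
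Apply \eqref{eq:power} to $x=\operatorname{sign}(v)$. We have
$\langle x,v\rangle\ge\kappa$, $w_2\ge1/2$, and
$\|W^tx-\langle x,\one\rangle\one\|_\infty\le2$. Solving for $v$ gives $v=v'+v''$
with $\|v'\|_\infty\le R/2$ and $\|v''\|\le g^{-t}/\kappa$. Wherever $|v_i|>R$,
we have $|v_i|\le2|v_i''|$.\hfill$\blacksquare$

\medskip
Let $r_0=1+p/2\in(2,p)$. By Claim~\ref{clm:sv} and Cauchy--Schwarz, there is
$C_2=C_2(\lambda,\mu)$ such that
\[
M_{r_0}^{1/2}\le C_2M_{r_0/2+1}
\le C_2\big(R^{r_0/2+1}+M_{r_0}^{1/2}\|v_{>R}\|\big).
\]
Claim~\ref{clm:ui} provides a constant $R$ with $C_2\|v_{>R}\|\le1/2$. Hence
$M_{r_0}=O(1)$.

Now take $r=p-(p-2)/\log n\in(2,p)$. Then $M_{r/2+1}\le M_{r_0}$. Also
$\lambda-\psi(r)=\Omega(p-r)$, because $\psi$ is strictly increasing and
$\psi'(p)>0$. Claim~\ref{clm:sv} gives $M_r=O(\log n)$. By Lemma~\ref{lem:crude},
$M_p\le n^{p-r}M_r=e^{p-2}M_r$, which is the first assertion. The second follows
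from Jensen's inequality:
\[
\lambda^p|v_i|^p\le\frac1{d_i}\sum_ja_{ij}|v_j|^p\le\frac{\Vol}{d^2}M_p.\qedhere
\]
\end{proof}

\section{Privacy}\label{app:privacy}

\begin{theorem}
Algorithm 1 satisfies $\epsilon$-edge LDP under either stopping rule.
\end{theorem}

\begin{proof}
Line 1 uses budget $\epsilon/2$. Consider Line 3(b), with the earlier messages
fixed. The vector $(s_{ik})_k$ has the form $\sum_ja_{ij}\phi_j/\max(d_i,b_i)$,
where the $\phi_j$ are public vectors of $\ell_1$ norm at most one. Adding a
neighbor changes the denominator from some $Z\ge\max(d_i,b_i)$ to
$Z'\in[Z,Z+1]$. The change of the vector in $\ell_1$ norm is at most
\[
\frac1{Z'}+d_i\Big(\frac1Z-\frac1{Z'}\Big)\le\frac2{Z'}\le\frac2{b_i}.
\]
The query therefore uses budget at most $2/(b_i\sigma_i)\le\epsilon/(2T)$. There
are at most $T$ such queries.
\end{proof}

\section{Degree estimation and elimination of the leading eigenvector}

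Assumptions (1) and (2) are in force in this appendix and the next. Implicit
constants depend only on $g$.

\begin{lemma}\label{lem:deg}
With probability at least $1-n^{-2}$, the following hold.
\begin{itemize}
\item[(a)] We have $\eta=\Theta(1/\Gamma)$, $\eta\le\gamma/50$, $L\ge4$, and
$\theta:=28\sqrt\eta\le\Delta/40$.
\item[(b)] For all $i$, $b_i\le d_i\le(1+\eta)b_i$ and
$(1+\eta)^{-1}\le\tilde\pi_i/\pi_i\le1+\eta$.
\item[(c)] Every iterate $x$ satisfies $|\langle x,\one\rangle|\le\eta\|x\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Each noise variable in Line 1 exceeds $\frac6\epsilon\log n$ in absolute value
with probability $n^{-3}$. If none does, then
$d_i-\frac{12}\epsilon\log n\le b_i\le d_i$ for all $i$. In particular
$d/2\le b\le d$, so $\eta=\Theta(1/\Gamma)$. The rest of (a) follows when $C_g$
is large. Part (b) follows from $\frac{12}\epsilon\log n\le\eta b$. Finally,
$\sum_i\tilde\pi_ix_i=0$ gives
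\[
|\langle x,\one\rangle|=\Big|\sum_i(\pi_i-\tilde\pi_i)x_i\Big|
\le\eta\sum_i\pi_i|x_i|\le\eta\|x\|.\qedhere
\]
\end{proof}

\section{Size of Laplace noise}\label{app:noise}

Fix an outcome of Line 1 for which Lemma~\ref{lem:deg} holds. Draw all the
remaining noise in advance, including that of rounds which are never reached. Its
scales do not depend on the iterates, so these variables are independent.

Let $m^*$ be the least $m\ge1$ with $h^mw_2\ge h$. Lemma~\ref{lem:crude} gives
$1/2\le w_2\le1$, so $m^*\le H$ and $h^{m^*}w_2\le h^2$. Consequently,
\begin{equation}\label{eq:gain}
\beta\le4\ \text{ and }\ \beta w_3\le1-\Delta\ \text{ in phases }m\le m^*,
\qquad\beta w_2\ge h\ge1+\Delta\ \text{ in phase }m^*.
\end{equation}
We consider only phases $m\le m^*$ and omit $m$ from the notation. In round $t$,
let $\xi^{(t)}_i$ be $L$ times the noise added to $s_{i0}$.

\begin{lemma}\label{lem:noise}
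With probability at least $1-1/(2n)$, the following hold in all these phases.
\begin{itemize}
\item[(a)] Every noise variable in Line 3(b) has absolute value at most $\eta$.
\item[(b)] For all $t$ and all $0\le s\le T$,
\[
|\langle\xi^{(t)},v\rangle|\le2L\eta\sqrt{\pi_*}\qquad\text{and}\qquad
\|W^sP\xi^{(t)}\|_\infty\le2L\eta\,w_3^s.
\]
\item[(c)] In phase $m^*$, the number
$\bar a=\frac\beta2\sum_{t=1}^{T_1}(\beta w_2)^{T_1-t}\langle\xi^{(t)},v\rangle$
satisfies $|\bar a|>L$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\sigma_i=\frac\eta{8\log n}\sqrt{b/b_i}$. So each of the at most
$nT(K+1)$ bounds in (a) fails with probability at most $n^{-8}$.

For independent $X_i\sim\Lap(1)$ and a vector $\alpha\ne0$,
\[
\mathbb E\exp\Big(\frac{\sum_i\alpha_iX_i}{2|\alpha|_2}\Big)
=\prod_i\Big(1-\frac{\alpha_i^2}{4|\alpha|_2^2}\Big)^{-1}\le\frac43.
\]
Hence $|\sum_i\alpha_iX_i|\le8|\alpha|_2\log n$, except with probability
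$3n^{-4}$. For a fixed vector $u$, the variable $\langle\xi^{(t)},u\rangle$ has
this form with $\alpha_i=L\sigma_i\pi_iu_i$. Lemma~\ref{lem:deg} gives
$\pi_ib/b_i\le2\pi_*$. Therefore, except with probability $3n^{-4}$,
\[
|\langle\xi^{(t)},u\rangle|\le2L\eta\sqrt{\pi_*}\,\|u\|.
\]
Taking $u=v$ gives the first bound in (b). For the second, take
$u=PW^s\one_{\{i\}}/\pi_i$. By self-adjointness,
$\langle\xi^{(t)},u\rangle=(W^sP\xi^{(t)})_i$, and $\|u\|\le w_3^s/\sqrt{\pi_i}$.
There are $O(nT^2)$ events in (b).

For (c), choose $i$ with $|v_i|\ge1$, and condition on all noise except
$\xi_i^{(1)}$. Then $\bar a$ is a constant plus a Laplace variable of scale at
least
\[
\tfrac12h^{T_1}\pi_iL\sigma_i\ge\tfrac12\cdot n^6\cdot n^{-2}\cdot L\cdot\tfrac4n
=2n^3L.
\]
Here we used $h\ge e^\Delta$. It follows that $\Pr[|\bar a|\le L]\le n^{-3}$. A
union bound completes the proof.
\end{proof}

From now on we assume the conclusions of Lemmas~\ref{lem:deg} and~\ref{lem:noise}.
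Together they hold with probability at least $1-1/n$, and the rest of the argument
is deterministic. Define $r^{(t)}$ by writing the vector $y$ of round $t$ as
\[
y=Bx^{(t-1)}+\xi^{(t)}+r^{(t)}.
\]

\begin{lemma}\label{lem:layer}
In every executed round, $\|r^{(t)}\|\le7\sqrt\eta\,\|x^{(t-1)}_{>L}\|$.
\end{lemma}

\begin{proof}
Let $x=x^{(t-1)}$. The algorithm has not stopped, so $\|x\|_\infty\le L$ under
\textsc{Max}. Under \textsc{Vol}, $\tilde\pi_i\ge n^{-2}$ gives
$\|x\|_\infty\le n\le2^KL$. In both cases the layers cover all nodes. Since
$b_i\le d_i$, we have $(Bx)_i=\sum_k2^kLs_{ik}$.

Put $q_{ik}=(B\one_{I_k})_i\ge|s_{ik}|$, and let $k\ge1$. If $\tilde s_{ik}$ is
kept, then $|s_{ik}|>\eta$ and the error is at most $\eta$. If it is discarded,
the error is $|s_{ik}|\le3\eta$. In either case the error is at most
$\min(q_{ik},3\eta)$. Thus
\[
(r^{(t)}_i)^2\le2\sum_{k\ge1}2^kLq_{ik}\sum_{1\le l\le k}2^lL\cdot3\eta
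\le12\eta\sum_{k\ge1}4^kL^2q_{ik}.
\]
Now $\sum_i\pi_iq_{ik}=\pi(I_k)$, and $4^kL^2\le4x_j^2$ for $j\in I_k$. Hence
$\|r^{(t)}\|^2\le48\eta\|x_{>L}\|^2$.
\end{proof}

The centering in Line 3(c) changes only the component along $\one$. We can
therefore write
\[
x^{(t)}=c_t\one+a_tv+z^{(t)}+e^{(t)},
\]
where $z^{(t)}$ and $e^{(t)}$ lie in the range of $P$, all terms vanish at $t=0$,
and
\begin{align}
a_t&=\beta w_2a_{t-1}+\tfrac\beta2\langle\xi^{(t)}+r^{(t)},v\rangle,\label{eq:a}\\
z^{(t)}&=\beta Wz^{(t-1)}+\tfrac\beta2P\xi^{(t)},\qquad
e^{(t)}=\beta We^{(t-1)}+\tfrac\beta2Pr^{(t)}.\label{eq:e}
\end{align}
Lemma~\ref{lem:deg}(c), Lemma~\ref{lem:noise}(b) and \eqref{eq:gain} give
\begin{equation}\label{eq:z}
|c_t|\le\eta\|x^{(t)}\|,\qquad
\|z^{(t)}\|_\infty\le4L\eta\sum_{s\ge0}(1-\Delta)^s=\frac{4L\eta}\Delta
=\frac\gamma8.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Under \textsc{Max}, we have $r^{(t)}=e^{(t)}=0$ in all executed rounds. If round
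$T_1$ of phase $m^*$ is reached, then
$\|x^{(T_1)}\|_\infty\ge|a_{T_1}|=|\bar a|>L$. So the algorithm stops in a phase
$m\le m^*$.

At the stopping round, $x=x^{(t)}$ has $\|x\|_\infty>L$. By \eqref{eq:z},
\[
\|x-a_tv\|_\infty\le\frac{5\eta}\Delta\|x\|_\infty\le\frac12\|x\|_\infty.
\]
It follows that $\|x\|_\infty\le2|a_t|\|v\|_\infty$, and then
$\|x/a_t-v\|_\infty\le(10\eta/\Delta)\|v\|_\infty$. Since $\eta=O(1/\Gamma)$, the
first assertion holds with orientation $\operatorname{sign}(a_t)$.

The degree bound in the second assertion says that
$\Gamma\ge C^{3/2}\gamma_0^{-1}\sqrt{n/d}$. For large $C$ this implies
Assumption (1). By Lemma~\ref{lem:crude}, it also gives
\[
\frac{C\|\nu\|_\infty}\Gamma\le\frac{2\gamma_0}{(g-1)\sqrt{Cn}}
\le\frac{\gamma_0}{\sqrt n}.
\]
The second assertion now follows from the first.
\end{proof}

We turn to rule \textsc{Vol}. Let $\tau=\|v_{>L/8}\|\le1$.

\begin{lemma}\label{lem:err}
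Under \textsc{Vol}, every executed round satisfies
\begin{equation}\label{eq:r}
\tfrac\beta2\|r^{(t)}\|\le\theta\big(\tau|a_{t-1}|+\|e^{(t-1)}\|\big)
\end{equation}
and $\|e^{(t)}\|\le4\theta\tau/\Delta\le1/10$.
\end{lemma}

\begin{proof}
The algorithm has not stopped, so $\|x^{(t-1)}\|\le2$ by Lemma~\ref{lem:deg}(b).
Thus $|a_{t-1}|\le2$, and \eqref{eq:z} gives
\begin{equation}\label{eq:small}
\|c_{t-1}\one+z^{(t-1)}\|_\infty\le1\le L/4.
\end{equation}
So $x^{(t-1)}$ differs from $u=a_{t-1}v_{>L/8}+e^{(t-1)}$ by at most $L/2$ in
each coordinate. Wherever $|x_i^{(t-1)}|>L$, we have $|x^{(t-1)}_i|\le2|u_i|$.
Lemma~\ref{lem:layer} and $\beta\le4$ now give \eqref{eq:r}. By \eqref{eq:e},
\[
\|e^{(t)}\|\le(1-\Delta+\theta)\|e^{(t-1)}\|+2\theta\tau
\le(1-\Delta/2)\|e^{(t-1)}\|+2\theta\tau.
\]
The second bound follows by induction.
\end{proof}

\begin{lemma}\label{lem:stop}
Under \textsc{Vol}, the algorithm stops in a phase $m\le m^*$.
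\end{lemma}

\begin{proof}
Suppose not, and consider phase $m^*$. Then $|a_t|\le2$ for all $t\le2T_1$.

If $|a_{t-1}|\le\sqrt{\pi_*}$ and $e^{(t-1)}=0$, then Lemma~\ref{lem:crude} and
\eqref{eq:small} give $\|x^{(t-1)}\|_\infty\le2\le L$. Hence $r^{(t)}=e^{(t)}=0$.
So $r^{(t)}$ and $e^{(t)}$ vanish up to and including the first round $t_0$ with
$|a_{t_0}|>\sqrt{\pi_*}$. Such a round exists with $t_0\le T_1$. Otherwise
$|\bar a|=|a_{T_1}|\le\sqrt{\pi_*}$, contrary to Lemma~\ref{lem:noise}(c).

Suppose that $|a_{t-1}|\ge\max(\sqrt{\pi_*},\|e^{(t-1)}\|)$, as is the case for
$t-1=t_0$. By \eqref{eq:gain}, \eqref{eq:a}, \eqref{eq:e}, \eqref{eq:r} and
Lemma~\ref{lem:noise}(b),
\begin{align*}
|a_t|&\ge(1+\Delta-2\theta)|a_{t-1}|-\tfrac\Delta8\sqrt{\pi_*}
\ge(1+\Delta/2)|a_{t-1}|,\\
\|e^{(t)}\|&\le(1-\Delta+2\theta)|a_{t-1}|\le|a_t|.
\end{align*}
The supposition therefore persists. As $1+\Delta/2\ge e^{\Delta/3}$, we obtain
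$|a_{t_0+T_1}|\ge n^2\sqrt{\pi_*}\ge n>2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vol}]
Let $x=x^{(t)}$ be the iterate at the stopping round given by
Lemma~\ref{lem:stop}. Then $\|x\|\ge(1+\eta)^{-1/2}\ge0.99$. By \eqref{eq:z} and
Lemma~\ref{lem:err},
\[
|a_t|\ge0.98\|x\|-\tfrac18-\tfrac1{10}\ge\tfrac34\|x\|.
\]
For a node with $|v_i|\ge\gamma$, it follows that
\[
|a_tv_i|-|c_t|-|z_i^{(t)}|\ge\gamma\big(0.73\|x\|-\tfrac18\big)>\gamma/2.
\]
In orientation $\operatorname{sign}(a_t)$, this node is correct unless
$|e_i^{(t)}|>\gamma/2$. Markov's inequality gives
\[
\err_\gamma(S)\le\frac{4\|e^{(t)}\|^2}{\gamma^2}
\le\frac{64\theta^2\tau^2}{\gamma^2\Delta^2}.
\]
Since $\theta^2=O(1/\Gamma)$ and $L=\Theta(\gamma\Gamma)$, this proves (a).

For (b), Proposition~\ref{prop:moment} gives
$\|v_{>R}\|^2\le R^{2-p}M_p\le CR^{2-p}\log n$. Substituting $R=c\gamma\Gamma$ in
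(a) bounds the error by a constant times $\Gamma^{1-p}\log n$, which is the
stated rate. The last condition in (b) reads $\Gamma^p\ge C'(\Vol/d^2)\log n$.
For large $C'$, the same proposition then gives $\|v\|_\infty\le c\gamma\Gamma$,
so the bound in (a) is zero.
\end{proof}

\section{Hard instances}\label{app:lower}

We prove Theorem~\ref{thm:lower}. The symbols introduced here are unrelated to
the parameters of Algorithm 1. We use the following facts.

\begin{itemize}
\item There is an absolute constant $C$ such that, for all large $s$ and all even
$k$ with $2\le k\le s/2$, some simple $k$-regular graph on $s$ nodes has all its
nontrivial eigenvalues in $[-C\sqrt k,C\sqrt k]$. This is proved for random
regular graphs in \cite{CGJ} when $k\le s^{2/3}$, and in \cite{TY} for larger $k$.
\item If $k\le s'$ and $ks/s'$ is an integer, there is a simple biregular
bipartite graph with sides of sizes $s,s'$ and degrees $k,ks/s'$. To build it,
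assign neighbors in cyclic order.
\item A bipartite graph with maximum degrees $k,k'$ on its two sides has
adjacency norm at most $\sqrt{kk'}$.
\end{itemize}

\paragraph{Parameters}
Put
\[
\ell=\max\{1,\lfloor1/(8\epsilon)\rfloor\},\quad M=d/\ell,\quad
J=\lceil\log^2M\rceil,\quad D=3d/2,\quad\omega=C_1/\sqrt J.
\]
The constant $C_1$ is fixed in Lemma~\ref{lem:spec}. We have
$\epsilon d\le M\le16\epsilon d$, so we may assume that $M$ is as large as we
wish. The notation $o(1)$ refers to $M\to\infty$. Both $J$ and $\ell$ are
$O(D/J)$.

Define $q>1$ by $2\sqrt q/(1+q)=\mu-\omega$, and set
\[
\alpha=\frac q{1+q},\quad\Lambda=\lambda+3\omega,\quad r=p(\Lambda,\mu-\omega),
\quad z_1=q^{1/r},\quad z_2=q^{1-1/r},\quad\rho=\frac{z_1}{z_2}.
\]
By \eqref{eq:psi}, $z_1$ and $z_2$ are the roots of
$\Lambda z=\alpha+(1-\alpha)z^2$. The function in \eqref{eq:p} is smooth, so
$r=p+O(\omega)$. Thus $M^r=\Theta(M^p)$, and $\rho<1$ is bounded away from $1$.
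Let $K$ be the least integer with $(1-\rho)z_1^K\ge2M$. Then $q^K=\Theta(M^p)$.

\paragraph{Nodes}
For $y\ge J$, let $[y]=2^e\lfloor y/2^e\rfloor$, where the integer $e\ge0$
satisfies $J\le y/2^e<2J$. For an integer $m\ge2d/J$, put
\[
n_k=m\,[Jq^{K-k}]\quad(1\le k\le K),\qquad n_0=Jn_1,\qquad
n_{K+1}=\lfloor(1-\alpha)D/\ell\rfloor\,n_K.
\]
All these sizes are at least $2d$. For $2\le k\le K$, we have
$n_k/n_{k-1}=q^{-1}(1+O(1/J))$. Because of the rounding, $n_k/n_{k-1}$ is a
fraction with denominator $O(J)$ for every $1\le k\le K$. Moreover
$n_{K+1}\le n_1$, since $n_{K+1}/n_K=\Theta(M)$ and $n_1/n_K=\Theta(M^p)$.

Take disjoint sets $V_k$ of size $n_k$ for $0\le k\le K+1$, and a further set $U$
of size $n_1-n_{K+1}$. The graph has two copies $j^+,j^-$ of each element $j$ of
these sets. We call $V_0^+\cup V_0^-$ the \emph{core}.

The number of nodes is $n=mN_1$, where $N_1=\Theta(J^2M^p)$ does not depend on
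$m$. Choose $m=\lceil N/N_1\rceil$. The hypothesis on $N$ gives
$N/N_1\ge2d/J\ge1$, so this choice is allowed and $N\le n\le2N$. The core
contains a fraction $1-O(1/J)$ of the nodes, and
\begin{equation}\label{eq:frac}
n_{K+1}/n=\Theta(M^{1-p}/J).
\end{equation}

\paragraph{Edges}
There are three kinds of edges.
\begin{itemize}
\item[(E1)] Take regular graphs on $V_0$ as in the first fact, with adjacency
matrices $X_1,X_2$ and even degrees $k_1=(1+\lambda+\omega)D/2+O(1)$ and
$k_2=(1-\lambda-\omega)D/2+O(1)$. Give the core the adjacency matrix
$\left(\begin{smallmatrix}X_1&X_2\\X_2&X_1\end{smallmatrix}\right)$.
\item[(E2)] For $1\le k\le K+1$ and each sign, join $V_k^\pm$ to $V_{k-1}^\pm$ by
a biregular graph with degree $D_k$ on the side of $V_k^\pm$. For $k\le K$,
choose $D_k=\alpha D+O(J)$ divisible by the denominator of $n_k/n_{k-1}$. Take
$D_{K+1}=\ell$.
\item[(E3)] Let $Y=V_{K+1}\cup U$. Take a biregular graph between $Y$ and $V_0$
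whose degree on $Y$ is a multiple of $J$ equal to $D/2+O(J)$. Place this same
graph between each of $Y^+,Y^-$ and each of $V_0^+,V_0^-$.
\end{itemize}
The degree is constant on each set $V_k^+\cup V_k^-$. Since $\alpha/q=1-\alpha$,
every degree is $D(1+O(1/J))$, and hence lies in $[d,2d]$.

\begin{lemma}\label{lem:spec}
For a suitable constant $C_1$, we have $\lambda\le\lambda_2\le\lambda+2\omega$
and $\lambda_3\le\mu$.
\end{lemma}

\begin{proof}
Let $A'$ consist of the edges (E1) and the edges (E2) with $2\le k\le K$. These
two groups of edges share no nodes. The first has eigenvalues $k_1+k_2=D+O(1)$
and $k_1-k_2=(\lambda+\omega)D+O(1)$, and its other eigenvalues are $O(\sqrt d)$.
The second has adjacency matrix $Z+Z^\top$, where $Z$ maps each level to the
next. The norm of $Z$ is the largest norm of its blocks, so the norm of
$Z+Z^\top$ is at most
\[
2\sqrt{\alpha(1-\alpha)}\,D(1+O(1/J))=(\mu-\omega+O(1/J))D.
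\]
The remaining edges form three bipartite graphs. Each has degrees $O(D)$ on one
side and $O(D/J)$ on the other. Hence $A-A'$ has norm $O(D/\sqrt J)$.

The matrix $B$ is similar to $(a_{ij}/\sqrt{d_id_j})$, which is within $O(1/J)$
of $A/D$ in norm. Weyl's inequality gives
\[
|\lambda_2-\lambda-\omega|\le C_0/\sqrt J,\qquad
\lambda_3\le\mu-\omega+C_0/\sqrt J.
\]
The constants in these estimates involve $C_1$ only through an upper bound on
$q$, and $\mu-\omega\ge\mu/2$ for large $M$. So $C_0$ can be taken independent of
$C_1$. We set $C_1=C_0$.
\end{proof}

\begin{lemma}\label{lem:vec}
Up to a global sign, $v$ equals $\pm f_k$ on $V_k^\pm$ and $0$ on $U^\pm$, where
all $f_k$ are positive and $f_{K+1}\ge f_0\ge1-o(1)$.
\end{lemma}

\begin{proof}
On vectors of this shape, the contributions of the edges (E3) cancel. These
vectors therefore form an invariant subspace of $B$, orthogonal to $\one$. On it,
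$B$ acts on $(f_0,\dots,f_{K+1})$ as an irreducible nonnegative tridiagonal
matrix. The first diagonal entry is $\lambda+\omega+O(1/J)>\mu$, so the Perron
eigenvalue exceeds $\mu$. By Lemma~\ref{lem:spec}, this eigenvalue is
$\lambda_2$, and its positive eigenvector gives $v$.

Let $\chi$ be the unit vector proportional to $\one_{V_0^+}-\one_{V_0^-}$. Then
\[
\lambda_2-o(1)\le\langle\chi,B\chi\rangle
\le\mu+(\lambda_2-\mu)\langle\chi,v\rangle^2.
\]
Since $\langle\chi,v\rangle=f_0\sqrt{\pi(\text{core})}$, we get $f_0\ge1-o(1)$.

For $1\le k\le K$, the eigenvalue equation gives
\[
\lambda_2f_k\ge(1-O(1/J))\big(\alpha f_{k-1}+(1-\alpha)f_{k+1}\big).
\]
As $\Lambda-\lambda_2\ge\omega$ and $1/J=o(\omega)$, it follows that
\[
\Lambda f_k\ge\alpha f_{k-1}+(1-\alpha)f_{k+1}.
\]
The sequence $\varphi_k=z_1^k-\rho^{K+1}z_2^k$ satisfies this recurrence with
equality, and it has $\varphi_0\le1$ and $\varphi_{K+1}=0$. Let $Q$ be the
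$K\times K$ matrix with $\alpha$ just below the diagonal, $1-\alpha$ just above
it, and zeros elsewhere. The vector $u=(f_k-f_0\varphi_k)_{k=1}^K$ then satisfies
$(\Lambda I-Q)u\ge0$ entrywise.

The matrix $Q$ is similar to a symmetric tridiagonal matrix with off-diagonal
entries $\sqrt{\alpha(1-\alpha)}$. Its spectral radius is thus at most
$\mu-\omega<\Lambda$. So $(\Lambda I-Q)^{-1}=\sum_{s\ge0}\Lambda^{-s-1}Q^s$ is
nonnegative, and $u\ge0$. In particular,
$f_K\ge(1-\rho)z_1^Kf_0\ge2Mf_0$. The eigenvalue equation on $V_{K+1}^+$ finally
gives $f_{K+1}\ge\ell f_K/(2d)\ge f_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All degrees are $(1+o(1))D$, so $\sqrt n\,\nu=(1+o(1))v$. By Lemma~\ref{lem:vec},
every node of the core and of $V_{K+1}^\pm$ has both $|v_i|\ge\gamma$ and
$|\nu_i|\ge\gamma/\sqrt n$. The core has a fraction $1-o(1)$ of the nodes and of
the volume, so $\sum_i\pi_i|v_i|\ge1-o(1)$. With Lemma~\ref{lem:spec}, this
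proves (i) for our graph and for all its relabelings.

We now exchange the names of nodes, as in lower bounds for private block models
such as \cite{Chen}. For $s\in\{\pm1\}^{V_{K+1}}$, obtain $G_s$ by exchanging the
names $j^+$ and $j^-$ whenever $s_j=-1$. In $G_s$, the node named $j^+$ has
eigenvector entry $s_jf_{K+1}$. The nodes $j^+$ and $j^-$ have the same neighbors
in the core, and each has $\ell$ other neighbors, all in $V_K^+\cup V_K^-$.
Flipping one coordinate of $s$ thus changes $4\ell$ edges. It changes the
probability of any output by a factor of at most $e^{8\ell\epsilon}\le e^8$.

Draw $s$ uniformly, run the algorithm on $G_s$, and condition on its output $S$.
By Bayes' rule, given all the other coordinates, $s_j$ takes each value with
probability at least $\zeta=1/(1+e^{8\ell\epsilon})$. By averaging, the same is
true given any subset of the other coordinates. For each fixed orientation, the
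number of incorrect nodes $j^+$ with $j\in V_{K+1}$ therefore stochastically
dominates $\mathrm{Bin}(n_{K+1},\zeta)$. By the Chernoff bound, this number is at
least $\zeta n_{K+1}/2$ in both orientations with probability at least
\[
1-2e^{-\zeta n_{K+1}/8}\ge0.99.
\]
Hence there is a fixed $s$ for which this event has probability at least $0.99$
on $G_s$. Together with \eqref{eq:frac}, this proves (ii).

If $\epsilon\le1/8$, then $8\ell\epsilon\le1$ and $\zeta\ge1/(1+e)$. On the same
graph $G_s$, under any rule for choosing the orientation, the expected fraction
of incorrect nodes $j^+$ with $j\in V_{K+1}$ is at least $0.99\,\zeta/2>0.13$.
One of these nodes is incorrect with probability greater than $0.13$, which
proves (iii).
\end{proof}

\end{document}
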